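\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Strategy-proof aggregation in metric spaces]{Strategy-proof aggregation rules in metric spaces: how much of a median semilattice is needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strategy-proof aggregation rules on rich domains of locally unimodal total preorders are characterized for an \emph{arbitrary} metric space of outcomes and any finite number of agents. An idempotent rule is strategy-proof if and only if the metric splits into finitely many summands, on each of which the rule acts as a dictatorship, as the join of the proposals of an oligarchy in a semilattice with a rank metric, or as a committee polynomial in an upper distributive semilattice with a valuation. Rules with a smaller range reduce to idempotent ones. On a finite connected graph the rules split along the Graham--Winkler factors, and on factors with more than two vertices only dictatorships and oligarchies remain. Apart from subsets of the line, only median semilattices admit a non-dictatorial, bi-idempotent and strategy-proof rule. As applications, all idempotent strategy-proof rules are listed for finite lattices of partitions and of subspaces with their covering-graph distance, and it is shown that no relabeling-invariant metric on the linear orders of a finite set of three or more alternatives admits an anonymous, idempotent and strategy-proof rule for two or more agents.

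\textit{JEL Classification:} D71
\end{abstract}

\maketitle

\section{Introduction}

An aggregation rule turns a profile of proposed outcomes into one outcome. It is \emph{strategy-proof} if no agent can gain by proposing something other than her best outcome. On unrestricted preferences little besides dictatorship has that property. The usual remedy is to endow the outcome space with a \emph{betweenness relation}, and to assume that preferences are \emph{single peaked} (or \emph{locally unimodal}) with respect to it.

Savaglio, Vannucci (2022) characterize the strategy-proof rules when the outcome space is a finite \emph{median join-semilattice}. That hypothesis has three layers: joins exist, principal order filters are distributive lattices (\emph{upper distributivity}), and a Helly condition holds (\emph{co-coronation}). The same authors point out that their betweenness is that of the rank metric $2r(x\vee y)-r(x)-r(y)$, and that their monotonicity condition asks the rule to be a \emph{gate map} in each variable. Both metric betweenness and gate maps make sense without any order. So one may reverse the direction of the inquiry and ask:

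\begin{itemize}
\item Which rules are strategy-proof if the outcome space is only assumed to be a metric space?
\item Which layers of the median structure can be recovered from such a rule?
\end{itemize}

The present work answers both questions for a fixed finite population and rich domains of locally unimodal total preorders. Its results are as follows.

\begin{description}
\item[$(i)$] (Theorem \ref{main} and Corollary \ref{range}.) Every idempotent strategy-proof rule splits the metric into finitely many summands, and acts separately on the corresponding factors. On each factor it is a dictatorship, an oligarchy or a committee rule. An oligarchic factor \emph{must} be a join-semilattice with a rank metric. A committee factor \emph{must} also be upper distributive, and must satisfy a Helly condition set by the Nakamura number of the committee. Conversely, every rule of this form is strategy-proof. Rules that are not idempotent reduce to idempotent ones. The space need not be finite.

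\item[$(ii)$] (Theorem \ref{graphs}.) For a finite connected graph one splitting serves all rules, namely that of Graham, Winkler (1985). On a factor with three or more vertices, an idempotent strategy-proof rule is a dictatorship or an oligarchic join in an upper semimodular semilattice.

\item[$(iii)$] (Propositions \ref{anon} and \ref{biid}.) The spaces that admit anonymous, idempotent and strategy-proof rules are characterized. Moreover, unless the space is a subset of the line, a non-dictatorial, bi-idempotent and strategy-proof rule exists only if the space is a median semilattice.

\item[$(iv)$] (Propositions \ref{part} and \ref{homog}.) On the partitions of a finite set of four or more objects, with the covering-graph distance, the idempotent strategy-proof rules are exactly the joins of the proposals of a fixed coalition. A finite homogeneous metric space admits an anonymous, idempotent and strategy-proof rule only if it has the betweenness of a Boolean cube. This excludes \emph{every} relabeling-invariant metric on the linear orders of three or more alternatives.
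\end{description}

The most general earlier classification we know of is that of Nehring, Puppe (2007, 2010). It assumes that betweenness is generated by finitely many binary issues, and shows that strategy-proof rules vote issue by issue. A metric betweenness need not come from any family of issues: it already fails to do so for the five partitions of three objects. Hence the coordinates have to be constructed from the rule, and some of them turn out not to be binary. The starting point is that an idempotent strategy-proof rule for two agents is always a semigroup operation of a special kind, a \emph{normal band}, whose algebraic decomposition also decomposes the metric.

Section 2 sets out the model, and Section 3 states the main results. Section 4 applies them to partitions, subspaces and linear orders, and Section 5 concludes. The two theorems are proved in Appendix A and the auxiliary claims in Appendix B. Appendix C discusses earlier work.

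\section{Notation, definitions and preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents and $(X,d)$ a nonempty metric space of outcomes, finite or not. The betweenness $B_d$ is given by the \emph{intervals}
\[
I(x,y):=\{z\in X: d(x,z)+d(z,y)=d(x,y)\}.
\]
Two consequences of the metric axioms are used throughout:

\smallskip
(B1) if $z\in I(x,y)$, then $I(x,z)\subseteq I(x,y)$;

(B2) if $z\in I(x,y)$ and $y\in I(x,z)$, then $y=z$.
\smallskip

\noindent A set is \emph{convex} if it contains the interval between any two of its points.

\begin{definition}
A total preorder $\succcurlyeq$ on $X$ is \textbf{locally unimodal} if it has a unique maximum $x$, its \emph{top}, and $z\succcurlyeq y$ whenever $z\in I(x,y)$. A set $D$ of such preorders is \textbf{rich} if for all $x,y\in X$ it has a member with top $x$ and $\{z:z\succcurlyeq y\}=I(x,y)$.
\end{definition}

Rich domains exist: by (B1), the preorder whose successive indifference classes are $\{x\}$, the rest of $I(x,y)$ and the rest of $X$ is locally unimodal.

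\begin{definition}
An \textbf{aggregation rule} is a function $f:X^N\to X$. It is

$(i)$ \textbf{strategy-proof} on $D^N$ if $f(x_N)\succcurlyeq f(y_i,x_{-i})$ for all $i\in N$, $x_N\in X^N$, $y_i\in X$ and every $\succcurlyeq$ in $D$ with top $x_i$;

$(ii)$ $B_d$-\textbf{monotonic} (briefly, \emph{monotonic}) if $f(x_N)\in I(x_i,f(y_i,x_{-i}))$ for all $i$, $x_N$ and $y_i$;

$(iii)$ \textbf{idempotent} if $f(x,\dots,x)=x$ for all $x$, and \textbf{bi-idempotent} if $f(\{x,y\}^N)\subseteq\{x,y\}$ for all $x,y$;

$(iv)$ \textbf{anonymous} if it is invariant under permutations of the agents.
\end{definition}

For $S\subseteq N$ we write $x*_Sy$ for the value of $f$ when the members of $S$ propose $x$ and all other agents propose $y$.

A \emph{gate map} is a map $g:X\to X$ such that $g(x)\in I(x,g(y))$ for all $x,y$. Its image $A$ is called \emph{gated}. The map fixes $A$ pointwise and is determined by $A$, by (B2), so we denote it by $g_A$. A rule is monotonic precisely if it is a gate map in each variable. The five claims of this section are elementary and are proved in Appendix B.

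\begin{claim}[see Dress, Scharlau (1987)]\label{gate}
Gate maps do not increase distances, and gated sets are convex. If two gated sets $A,B$ intersect, then $g_Ag_B=g_Bg_A=g_{A\cap B}$.
\end{claim}

\begin{claim}\label{basic}
Let $f$ be monotonic.

$(i)$ Fixing some proposals, or making the members of a coalition act as one agent, yields a monotonic rule.

$(ii)$ If $y_i\in I(x_i,f(x_N))$ for every $i$, then $f(y_N)=f(x_N)$.

$(iii)$ The range of $f$ is gated, with gate map $x\mapsto f(x,\dots,x)$.
\end{claim}

\begin{definition}
A \textbf{splitting} of $(X,d)$ is an expression $d=d_1+\dots+d_s$ of $d$ as a finite sum of pseudometrics. Its $k$th \textbf{factor} $X_k$ is the metric space obtained by identifying points at $d_k$-distance zero, and $\pi_k:X\to X_k$ is the quotient map. A rule $f$ \textbf{acts as} $f_k$ on $X_k$ if $\pi_kf(x_N)=f_k(\pi_kx_1,\dots,\pi_kx_n)$ for all $x_N$.
\end{definition}

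Thus a splitting embeds $X$ isometrically in the product of its factors, with the sum metric. One-point factors can always be discarded.

\begin{claim}\label{split}
For any splitting, a rule is monotonic if and only if it acts on every factor as a monotonic rule.
\end{claim}

\begin{definition}
A \textbf{metric semilattice} is a metric space $(X,d)$ with a join-semilattice order $\leqslant$ and a function $r:X\to\mathbb R$, its \emph{rank}, such that
\[
d(x,y)=2r(x\vee y)-r(x)-r(y)\quad\text{for all }x,y\in X.
\]
It is \textbf{upper distributive} if every set ${\uparrow}u=\{x:u\leqslant x\}$ is a distributive lattice and $r$ is a \emph{valuation}, that is, $r(x)+r(y)=r(x\vee y)+r(x\wedge y)$ whenever $x\wedge y$ exists. It is \textbf{median} if, in addition, it satisfies co-coronation: three elements that pairwise have a lower bound have a common one.
\end{definition}

The rank is strictly increasing, but it need not count covering steps. In fact every finite join-semilattice becomes a metric semilattice with $r(x)=-|{\uparrow}x|$. Notice also that a meet computed in ${\uparrow}u$ is a meet in $X$, since any lower bound $v$ can be replaced by $u\vee v$. In the median case we put $\mu(x,y,z):=(x\vee y)\wedge(y\vee z)\wedge(x\vee z)$.

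\begin{claim}\label{semi}
A semilattice operation $\vee$ on a metric space is monotonic, as a two-agent rule, if and only if it makes the space a metric semilattice. In that case:

$(i)$ $z\in I(x,y)$ if and only if $r(x\vee z)+r(y\vee z)=r(z)+r(x\vee y)$, and this implies $z\leqslant x\vee y$. In particular, $x\vee y\in I(x,y)$, and $I(x,y)=\{z:x\leqslant z\leqslant y\}$ if $x\leqslant y$.

$(ii)$ Every gate map, and hence every monotonic rule, is isotone.
\end{claim}

For an order filter $F$ of coalitions with $\varnothing\notin F$ and $N\in F$, put
\[
f_F(x_N):=\bigwedge_{S\in F}\ \bigvee_{i\in S}x_i .
\]
The \emph{dual} of $F$ is $F^\partial:=\{S:N\setminus S\notin F\}$. The \emph{Nakamura number} $\nu(F)$ is the least number of members of $F$ with empty intersection, or $\infty$ if there are no such members. We call $F$ a \emph{committee} if it has at least two minimal members and contains no singleton. A self-dual committee has $\nu(F)=3$. Indeed, no two of its members are disjoint, while a minimal member $S$, divided into nonempty parts $P$ and $Q$, gives the members $S$, $N\setminus P$ and $N\setminus Q$.

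\begin{definition}
The \textbf{elementary} rules are of three kinds:

$(i)$ a \textbf{dictatorship} $f(x_N)=x_i$, on any metric space;

$(ii)$ an \textbf{oligarchy} $f(x_N)=\bigvee_{i\in K}x_i$ with $|K|\geq2$, on a metric semilattice;

$(iii)$ a \textbf{committee rule} $f=f_F$ with $F$ a committee, on an upper distributive metric semilattice where $f_F$ is defined at every profile.
\end{definition}

The last proviso is a Helly condition.

\begin{claim}\label{helly}
Let $X$ be an upper distributive metric semilattice and $\nu=\nu(F)$. If $\nu=\infty$, then $f_F$ is defined at every profile. If $\nu<\infty$, this holds if and only if any $\nu$ elements, each $\nu-1$ of which have a common lower bound, have a common lower bound.
\end{claim}

For $\nu=2$ the condition says that $X$ is a lattice. For $\nu=3$ it is co-coronation.

\section{Main results}

The main result says that elementary rules are the only ingredients of strategy-proof rules.

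\begin{theorem}\label{main}
Let $(X,d)$ be a metric space, $D$ a rich domain of locally unimodal total preorders, and $f:X^N\to X$ an idempotent rule. The following statements are equivalent:

$(i)$ $f$ is strategy-proof on $D^N$;

$(ii)$ $f$ is $B_d$-monotonic;

$(iii)$ there is a splitting of $(X,d)$ such that $f$ acts on every factor as an elementary rule.

\noindent The equivalence of $(i)$ and $(ii)$ does not require idempotence.
\end{theorem}

From now on, `strategy-proof' means strategy-proof on one, and hence on every, rich domain. The substance of the theorem is the implication $(ii)\Rightarrow(iii)$, in which the factors, their orders and their ranks are all constructed from $f$.

In the other direction, elementary rules chosen on the factors of a splitting define a rule on $X$ exactly when their product maps profiles in $X$ to points of $X$. That feasibility requirement is void if $X$ is the whole product. In general it is not, as is already the case for binary issues (Nehring, Puppe (2007)).

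\begin{corollary}\label{range}
An arbitrary rule $f:X^N\to X$ is strategy-proof if and only if
\[
f(x_N)=f'(g_A(x_1),\dots,g_A(x_n))
\]
for a gated set $A$ and an idempotent rule $f'$ on $(A,d)$ satisfying statement $(iii)$ of Theorem \ref{main}.
\end{corollary}

\begin{proof}
If $f$ is monotonic, its range $A$ is gated and its restriction $f'$ to $A^N$ is idempotent, by Claim \ref{basic}$(iii)$. Since $g_A(x_i)\in I(x_i,f(x_N))$, the formula follows from Claim \ref{basic}$(ii)$. Conversely, the formula defines a monotonic rule, because $I(g_A(x_i),a)\subseteq I(x_i,a)$ for $a\in A$.
\end{proof}

\begin{remark}
If $X$ is finite, every onto strategy-proof social choice function on the domain of all locally unimodal \emph{linear} orders depends on tops only (Claim \ref{tops} in Appendix B). So Theorem \ref{main} describes these functions as well.
\end{remark}

For graphs, the splitting can be chosen independently of the rule. Let $G$ be a finite connected graph with its shortest-path metric. Edges $uv$ and $xy$ are \emph{$\Theta$-related} if
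\[
d(u,x)+d(v,y)\neq d(u,y)+d(v,x).
\]
Let $E_1,\dots,E_s$ be the classes of the transitive closure of $\Theta$, and call $G$ \emph{irreducible} if $s=1$. Let $G_k$ be the simple graph obtained by contracting all edges outside $E_k$. Graham, Winkler (1985) prove that the shortest-path metrics of the $G_k$ add up to that of $G$, and that every $G_k$ is irreducible. We call the $G_k$ the \emph{canonical factors} of $G$.

A finite join-semilattice is \emph{upper semimodular} if $a\vee b$ covers $a$ and $b$ whenever the distinct elements $a,b$ cover a common element. Such a semilattice is graded, and it is a metric semilattice for its usual rank and the shortest-path metric of its covering graph (see Monjardet (1981)).

\begin{theorem}\label{graphs}
An idempotent rule on the vertices of a finite connected graph is strategy-proof if and only if it acts on each canonical factor $G_k$ as one of the following:

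$(i)$ a dictatorship;

$(ii)$ an oligarchy, for an upper semimodular join-semilattice whose covering graph is $G_k$;

$(iii)$ a nonconstant isotone Boolean function, if $G_k$ has two vertices.
\end{theorem}

We turn to the spaces that admit rules with further properties. Call $n\geq2$ \emph{admissible} for $(X,d)$ if there is an anonymous, idempotent and strategy-proof rule for $n$ agents.

\begin{proposition}\label{anon}
Let $(X,d)$ be a metric space.

$(a)$ The following are equivalent: some even $n$ is admissible; every $n\geq2$ is admissible; some order makes $X$ a metric semilattice.

$(b)$ The following are equivalent: some $n$ is admissible; every odd $n\geq3$ is admissible; there are a splitting and a three-agent rule $\gamma$ that acts on each factor either as the join $x\vee y\vee z$ of a metric semilattice or as the median $\mu$ of a median one.
\end{proposition}

\begin{proof}
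$(a)$ Let $f$ be anonymous, idempotent and monotonic, and let $|S|=n/2$. Then $*_S$ is commutative, and it is associative by Claim \ref{band}$(i)$ in Appendix A. So Claim \ref{semi} applies. Conversely, the join of all proposals is an oligarchy.

$(b)$ Let $n$ be admissible. If $n$ is even, $\gamma$ is provided by $(a)$. Otherwise let $n=2l+1$ and apply Theorem \ref{main} to an anonymous rule $f$, discarding one-point factors. On each factor $f$ acts as $f_F$ with $F=\{S:|S|\geq q\}$, for a quota $q$ that depends on the factor. If $q\leq l$, the factor is a distributive lattice by Claim \ref{helly}, and reversing its order changes $q$ into $n+1-q$. So assume $q\geq l+1$ on all factors.

Let $\circ$ be $*_S$ with $|S|=l+1$, and let $h$ be obtained from $f$ by grouping the agents into blocs of sizes $l,l,1$. Where $q=l+1$, the factor is median, $x\circ y=x$ and $h=\mu$. Where $q>l+1$, we have $x\circ y=x\vee y$ and $h(x,y,z)\leqslant x\vee y\vee z$. Hence $\gamma(x,y,z):=((h(x,y,z)\circ x)\circ y)\circ z$ is as required.

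Now let $\gamma$ be given, and let $n\geq3$ be odd. The Boolean majority function of $n$ variables is a composition $\tau$ of three-variable majorities (Post (1941)), and every variable occurs in $\tau$. Compose $\gamma$ in the same way. On the join factors the result is the join of all proposals. On a median factor it is the co-majority rule, that is, $f_F$ for $F=\{S:|S|>n/2\}$. To see this, let $z,w$ be the values of the two rules at some profile. The map $x\mapsto c\vee x$ preserves joins and existing finite meets, and the two rules agree on the distributive lattice ${\uparrow}c$. So $c\vee z=c\vee w$ for all $c$, whence $z=w$. The composite is therefore anonymous and idempotent, and it is strategy-proof by Theorem \ref{main}.
\end{proof}

The next result is a converse to the characterization of co-majority in Savaglio, Vannucci (2022, Proposition 1). Here the median structure is part of the conclusion.

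\begin{proposition}\label{biid}
Let $n\geq2$, and suppose $(X,d)$ is not isometric to a subset of the real line. A rule $f$ is bi-idempotent and strategy-proof if and only if either it is a dictatorship, or some order makes $X$ a median metric semilattice and $f=f_F$ for a self-dual committee $F$. In particular, an anonymous such rule exists if and only if $n$ is odd and $X$ has such an order, and it is then the co-majority rule.
\end{proposition}

\begin{proof}
Let $f$ be bi-idempotent and monotonic. Fix $S$ and write $xy$ for $x*_Sy\in\{x,y\}$. We use Claim \ref{band}$(i)$--$(ii)$ of Appendix A. If the operation were commutative, $X$ would be a chain and its rank would embed it in the line. So, after reversing the operation if necessary, there are $x\neq y$ with $xy=x$ and $yx=y$.

For every $w$ we have $wx=wxy=wyxy=wy$. This element lies in $\{w,x\}\cap\{w,y\}$, so it equals $w$. For every $z$ we have $d(xz,yz)=d(x,y)>0$, so $xz=x$ or $yz=y$. In the first case $wz=wxz=wx=w$, and the second case is symmetric. Thus every $*_S$ is a projection, and Claim \ref{proj} gives the conclusion.

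Conversely, for a self-dual committee $F$ on a median metric semilattice, $f_F$ is everywhere defined by Claim \ref{helly} and strategy-proof by Theorem \ref{main}. If at most two outcomes are proposed, the proposers of one of them form a member of $F$. That member meets all the others, so that outcome is chosen. Finally, the only anonymous self-dual filter is majority with $n$ odd.
\end{proof}

The line has to be excluded, since on a chain the largest proposal is an anonymous, bi-idempotent and strategy-proof rule. For the same reason, chains must be excluded from the cited characterization of co-majority.

\section{Applications to the aggregation of partitions and preferences}

\begin{example}[\textbf{Partitions and subspaces}]
Order the partitions of a finite set with finer ones below coarser ones. The covering-graph distance counts the mergers of two blocks and the divisions of one block into two that are needed to pass from one partition to another. The subspaces of a finite vector space have the analogous distance $2\dim(x+y)-\dim x-\dim y$.

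Both lattices are upper semimodular. In both, as soon as the rank is at least two, there are three atoms such that two different elements, their meet and their join, lie between every two of them. This cannot happen for a betweenness generated by binary issues, let alone for a median one.
\end{example}

\begin{proposition}\label{part}
Give the following lattices their covering-graph distance, and let $K$ range over the nonempty coalitions.

$(a)$ On the partitions of a finite set with at least four elements, the idempotent strategy-proof rules are exactly the rules $\bigvee_{i\in K}x_i$.

$(b)$ On the partitions of a three-element set, and on the subspaces of a finite vector space of dimension at least two, they are exactly the rules $\bigvee_{i\in K}x_i$ and $\bigwedge_{i\in K}x_i$.
\end{proposition}

\begin{proof}
Let $\mathbf 0$ and $\mathbf 1$ be the bottom and top, with $r(\mathbf 0)=0$. Call two atoms \emph{linked} if a third atom lies below their join. In all the lattices considered, the atoms are connected under this relation.

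Every covering pair has the form $x,x\vee p$ for an atom $p$. That edge is $\Theta$-related to the edge $\mathbf 0p$, since
\[
d(\mathbf 0,x)+d(p,x\vee p)=2r(x),\qquad d(\mathbf 0,x\vee p)+d(p,x)=2r(x)+2 .
\]
If $p,q$ are linked by a third atom $s$, then $\mathbf 0p$ and $\mathbf 0q$ are both related to the edge from $s$ to $p\vee q$. So the covering graph is irreducible. By Theorem \ref{graphs}, it remains to find the orders $\sqsubseteq$, with join $\sqcup$, that make it a metric semilattice.

By Claim \ref{semi}$(i)$, such an order is determined by its top $t$: we have $x\sqsubseteq y$ if and only if $y\in I(x,t)$. Suppose $t\notin\{\mathbf 0,\mathbf 1\}$. Choose linked atoms $p\leqslant t$ and $q\nleqslant t$, with third atom $s$ and join $e$. Then $s\nleqslant t$, and $t\vee q=t\vee s=t\vee e$ covers $t$. Hence
\[
d(t,\mathbf 0)=d(t,e)=r(t),\qquad d(t,q)=d(t,s)=r(t)+1 .
\]
So $\mathbf 0$ and $e$ are both $\sqsubseteq$-upper bounds of $q$ and $s$. They also lie in $I(q,s)$, so both equal $q\sqcup s$, a contradiction.

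The choice $t=\mathbf 1$ gives the original order. The choice $t=\mathbf 0$ gives the reverse order, which is upper semimodular exactly when the lattice is modular. That is so in case $(b)$ and not in case $(a)$.
\end{proof}

Thus, with four or more objects, the finest common coarsening is the only anonymous rule on the list. The common refinement, which is the anonymous rule selected by the Arrowian axioms of Mirkin (1975), is manipulable.

\begin{example}[\textbf{Linear orders with an arbitrary invariant metric}]
Let $\mathcal L_A$ be the set of linear orders of a finite set $A$. The Kendall, Spearman, Cayley and Ulam distances on $\mathcal L_A$ induce different domains of preferences on preferences, but all are invariant under relabeling of $A$. Any metric with that invariance is \emph{homogeneous}: its isometries act transitively on the outcomes.
\end{example}

\begin{proposition}\label{homog}
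Let $n\geq2$. A finite homogeneous metric space admits an anonymous, idempotent and strategy-proof rule if and only if it can be identified with a cube $\{0,1\}^E$ so that $B_d$ is the betweenness of the Hamming distance. Consequently, if $|A|\geq3$, no relabeling-invariant metric on $\mathcal L_A$ admits such a rule.
\end{proposition}

\begin{proof}
On a cube the coordinatewise maximum will do. The last assertion follows from the first, because $|A|!$ is not a power of two. So assume that a rule exists. Take $\gamma$ from Proposition \ref{anon}$(b)$ and put $x\circ y:=\gamma(x,x,y)$. This is the join on the join factors and the first projection on the median factors. Call $\{u,v\}$ an \emph{edge} if $u\neq v$ and $I(u,v)=\{u,v\}$.

\emph{Step 1. Every edge is gated, and both fibres of its gate map are convex.} Let $t$ be a $\circ$-product of all points of $X$, so that $t$ is at the top of every join factor. Let $\{u,t\}$ be an edge. Then $u\circ t\in\{u,t\}$.

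If $u\circ t=t$, then $u$ and $t$ agree on the median factors. So the gate map $x\mapsto u\circ x$ has image $I(u,t)=\{u,t\}$. Its fibre over $u$ consists of the points below $u$ in every join factor, and is convex by Claim \ref{semi}$(i)$.

If $u\circ t=u$, then $u$ too is at the top of every join factor. So the gate map $x\mapsto\gamma(u,t,x)$ has image $\{u,t\}$. Claim \ref{issues} in Appendix A, applied to a median factor where $u$ and $t$ differ, gives a convex set $H$ with $u\in H$ and $t\notin H$, membership in which is decided by majority under $\gamma$. The fibre over $u$ is then $H$.

By homogeneity, either end of any edge can play the role of $t$. This completes the step. Call the fibres \emph{halves}, and let $E$ be the set of bipartitions of $X$ that they form. By homogeneity, $\sum_x(d(x,u)-d(x,v))=0$ for each edge, and each term is $\pm d(u,v)$. So every half has $|X|/2$ elements.

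\emph{Step 2. We have $z\in I(x,y)$ if and only if every half containing $x$ and $y$ contains $z$.} One direction is convexity. For the other, join $x$ to $z$ by a sequence of edges of total length $d(x,z)$. Each step changes the distance to $y$ by plus or minus its length. If $z\notin I(x,y)$, some step increases that distance, and its bipartition separates $x,y$ from $z$.

Thus $X\subseteq\{0,1\}^E$, with the betweenness of the Hamming distance. By Claim \ref{split} for that distance, a rule on $X$ is monotonic exactly if it acts on each coordinate as an isotone Boolean function.

\emph{Step 3. $X$ is the whole cube.} Let $C\subseteq E$ consist of the coordinates on which some idempotent monotonic two-agent rule is commutative. Isometries preserve $C$. Outside $C$ the rule $\gamma$ acts as majority, since otherwise $\circ$ would be commutative there.

If $\cdot$ and $\cdot'$ are idempotent monotonic two-agent rules, so is $(x\cdot y)\cdot'(y\cdot x)$, and it is commutative on every coordinate where one of them is. Hence one such rule $\diamond$ is commutative on all of $C$, and it is a projection on each other coordinate. On each coordinate in $C$ one half is \emph{dominant}: it prevails as soon as one proposal lies in it. A $\diamond$-product of all points lies in all dominant halves. By homogeneity, $\diamond$ can therefore be chosen so that its dominant halves contain any prescribed point.

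Let $H_1,\dots,H_l$ be a minimal family of halves with empty intersection, and suppose $l\geq3$. Choose $x_j\in\bigcap_{i\neq j}H_i$. If no $H_j$ belongs to a coordinate in $C$, then $\gamma(x_1,x_2,x_3)$ lies in every $H_j$, which is impossible. So let $H_1$ belong to a coordinate in $C$, and choose $\diamond$ with $x_3$ in its dominant halves. Then $x_1\diamond x_2$ and $x_2\diamond x_1$ both lie in $H_1,H_3,\dots,H_l$. At least one of them lies in $H_2$, because either $H_2$ is dominant or $\diamond$ is a projection on its coordinate. This is again impossible.

So $l=2$, and $H_1,H_2$ are complementary by their sizes. It follows that every choice of one half for each coordinate is realized by a point of $X$.
\end{proof}

Savaglio, Vannucci (2022) obtain anonymous, idempotent and strategy-proof social welfare functions on \emph{total preorders}, with a relabeling-invariant metric. Proposition \ref{homog} shows that no choice of invariant metric can reproduce their result on linear orders.

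\section{Concluding remarks}

Each layer in the definition of a median semilattice corresponds to a way of sharing power on a factor of the outcome space. A dictatorship needs no structure. An oligarchy needs joins and a rank metric. A committee needs upper distributivity and a valuation as well. A committee with Nakamura number three, such as majority with an odd number of agents, also needs co-coronation. Theorem \ref{main} shows that on rich locally unimodal domains there are no other possibilities, whatever the metric.

Richness is essential to the argument. The results do not concern the smaller domain in which every agent ranks outcomes by their distance from her top, although all the rules found here are strategy-proof on that domain too.

\section{Appendix A}

This appendix proves Theorems \ref{main} and \ref{graphs}. Claims \ref{band} and \ref{two} construct the splitting, and Claims \ref{uniform} and \ref{proj} identify the rule on its factors.

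\begin{claim}\label{band}
Let $(x,y)\mapsto xy$ be an idempotent monotonic two-agent rule on $(X,d)$.

$(i)$ It is associative, and the value of a word depends only on its first letter, its last letter and its set of letters.

$(ii)$ If $uv=u$ and $vu=v$, then $d(uz,vz)=d(u,v)$ for all $z$.

$(iii)$ There is a splitting $d=\lambda+\rho+\sigma$ on whose factors the rule acts, respectively, as the first projection, the second projection and a semilattice operation.
\end{claim}

\begin{proof}
$(i)$ The maps $L_x:z\mapsto xz$ and $R_y:z\mapsto zy$ are gate maps, and both images contain $xy$. By Claim \ref{gate} they commute, which says that $x(zy)=(xz)y$.

The image of $L_{xy}$ lies in that of $L_x$, so $L_{xy}L_x=L_{xy}$ by the same claim. Likewise $R_{yz}R_z=R_{yz}$. That is,
\[
xyxz=xyz=xzyz\quad\text{for all }x,y,z .
\]
Therefore $xyzw=x(yzyw)=(xyzy)w=xzyw$. So the interior letters of a word may be permuted. Together with idempotence, this gives $(i)$.

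$(ii)$ We have $u=L_u(v)\in I(v,uz)$. Hence
\[
d(v,u)+d(u,uz)=d(v,uz)\leq d(v,vz)+d(vz,uz).
\]
Adding the same inequality with $u$ and $v$ exchanged gives $d(u,v)\leq d(uz,vz)$. The reverse inequality holds because $R_z$ is a gate map.

$(iii)$ Put
\[
\lambda(x,y):=d(xy,yxy),\qquad \rho(x,y):=d(xyx,xy),\qquad q(x,y):=d(x,xyx),
\]
and $\sigma(x,y):=q(x,y)+q(y,x)$. The gate maps $R_y$, $L_{xy}$ and $R_{xy}$ give, in turn,
\[
xy\in I(x,y),\qquad xyx\in I(x,xy),\qquad yxy\in I(y,xy).
\]
Hence $d=\lambda+\rho+\sigma$.

Let $z$ be a word containing $x$ and $y$, and apply $(ii)$ to $u=xy$ and $v=yxy$. Since $uz=xz$ and $vz=yz$, we get $\lambda(x,y)=d(xz,yz)$. A single word $z$ serves any three given points, so $\lambda$ is a pseudometric. The mirror argument gives $\rho(x,y)=d(zx,zy)$, so $\rho$ is one too.

For $\sigma$ it suffices to prove the triangle inequality for $q$. Let $x,y,z\in X$. We have $xzx=L_{xz}(x)\in I(x,xzyx)$ and $xzyx=x(yzy)x$. Since $L_x$ and $R_x$ do not increase distances,
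\[
q(x,z)\leq d(x,xzyx)\leq d(x,xyx)+d(xyx,x(yzy)x)\leq q(x,y)+q(y,z).
\]

Finally, $(i)$ gives $\lambda(xy,x)=0$, $\rho(xy,y)=0$ and $\sigma(xy,yx)=0$. The rule acts on the three factors by Claim \ref{split}, and these identities show that it acts as stated.
\end{proof}

\begin{claim}\label{two}
Let $\vee$ and $\sqcup$ be monotonic semilattice operations on $(X,d)$, and let $\leqslant$ denote the order of $\vee$, on $X$ and on its factors. There is a splitting $d=d_1+d_2$ such that $x\leqslant y$ implies $x\sqcup y=y$ in $X_1$, and $x\leqslant y$ implies $x\sqcup y=x$ in $X_2$.
\end{claim}

\begin{proof}
Let $r'$ be a rank for $\sqcup$, given by Claim \ref{semi}, and put
\[
\alpha_1(x,y):=d(x,x\sqcup y)=\tfrac12\bigl(d(x,y)+r'(y)-r'(x)\bigr),\qquad \alpha_2(x,y):=\alpha_1(y,x).
\]
These functions are nonnegative and add up to $d$. Each satisfies $\alpha_j(x,z)\leq\alpha_j(x,y)+\alpha_j(y,z)$, with equality if $y\in I(x,z)$.

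A gate map $g$ does not increase them. Indeed, $g$ is isotone for the order of $\sqcup$ by Claim \ref{semi}$(ii)$, so $g(x)\sqcup g(y)$ lies between $g(x)$ and $g(x\sqcup y)$. Hence
\[
\alpha_1(g(x),g(y))\leq d(g(x),g(x\sqcup y))\leq\alpha_1(x,y).
\]

Put $q_j(x,y):=\alpha_j(x,x\vee y)$. Using the gate map $w\mapsto x\vee w$ in the last step, we obtain
\[
q_j(x,z)\leq\alpha_j(x,x\vee y\vee z)\leq q_j(x,y)+\alpha_j(x\vee y,x\vee y\vee z)\leq q_j(x,y)+q_j(y,z).
\]
So $d_j(x,y):=q_j(x,y)+q_j(y,x)$ is a pseudometric, and
\[
d_1(x,y)+d_2(x,y)=d(x,x\vee y)+d(y,x\vee y)=d(x,y).
\]
Both operations act on both factors by Claim \ref{split}.

Let $x\leqslant y$ in $X$ and $w=x\sqcup y$. Then $w\in I(x,y)$, so $x\leqslant w\leqslant y$. Hence $d_1(w,y)=\alpha_1(w,y)=0$ and $d_2(x,w)=\alpha_1(w,x)=0$. This proves the claim, because every comparable pair of a factor is the image of a pair $x\leqslant x\vee y$ of $X$.
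\end{proof}

\begin{claim}\label{uniform}
Let $f$ be an idempotent monotonic rule on a metric semilattice with at least two points. Suppose that a family $F$ of coalitions contains no singleton and that, for all $x\leqslant y$,
\begin{equation}\label{star}
x*_Sy=x\ \text{ if }S\in F,\qquad x*_Sy=y\ \text{ if }S\notin F.
\end{equation}
Then $F$ is an order filter, $f=f_F$, and $f$ is an oligarchy or a committee rule.
\end{claim}

\begin{proof}
The rule $f$ is isotone by Claim \ref{semi}$(ii)$. Applying \eqref{star} to one pair $x<y$ shows that $F$ is an order filter with $\varnothing\notin F$ and $N\in F$. Isotonicity also gives
\begin{equation}\label{upper}
f(x_N)\leqslant\Bigl(\bigvee_{i\in S}x_i\Bigr)*_S\Bigl(\bigvee_{i\in N}x_i\Bigr)=\bigvee_{i\in S}x_i\quad\text{for all }S\in F.
\end{equation}

Suppose first that $F$ has only one minimal member $K$. Let $z=f(x_N)$ and $i\in K$. By Claim \ref{basic}$(ii)$, the outcome is still $z$ if agent $i$ proposes $x_i\vee z$ and all others propose $z$. Since $N\setminus\{i\}\notin F$, that outcome is $x_i\vee z$. So $x_i\leqslant z$, and \eqref{upper} gives $z=\bigvee_{i\in K}x_i$.

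Now suppose that $F$ has distinct minimal members $S$ and $T$. Choose $j\in S\setminus T$, and partition $N$ into $P=S\setminus\{j\}$, $Q=\{j\}$ and $R=N\setminus S$. Then
\begin{equation}\label{blocs}
P\cup Q\in F,\qquad P\cup R\in F,\qquad P\notin F,\qquad Q\notin F.
\end{equation}
Let $h(a,b,c)$ be the outcome when $P,Q,R$ propose $a,b,c$, respectively. The rule $h$ is monotonic and isotone, and for $x\leqslant y$,
\[
h(x,x,y)=h(x,y,x)=x,\qquad h(x,y,y)=h(y,x,y)=y.
\]

\emph{Meets exist and the rank is a valuation.} Let $u\leqslant b,c$. Then $h(u,b,c)\leqslant h(b,b,b\vee c)=b$ and $h(u,b,c)\leqslant h(c,b\vee c,c)=c$. If $u\leqslant v\leqslant b,c$, then $h(u,b,c)\geqslant h(u,v,v)=v$. So $h(u,b,c)=b\wedge c$, and ${\uparrow}u$ is a lattice. By monotonicity, $b\wedge c\in I(b,h(u,c,c))=I(b,c)$. By Claim \ref{semi}$(i)$, this is the valuation identity.

\emph{Each ${\uparrow}u$ is distributive.} A lattice with a strictly increasing valuation is modular. If it is not distributive, it contains pairwise incomparable $a,b,c$ whose pairwise meets all equal some $o$ and whose pairwise joins all equal some $t$. We know that $h(o,b,c)=o$. Monotonicity in the first two variables gives
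\[
h(a,b,t)\in I(a,h(t,b,t))\cap I(b,h(a,t,t))=I(a,t)\cap I(b,t)=\{t\}.
\]
Monotonicity in the first and third variables now gives $h(a,b,c)\in I(a,o)\cap I(c,t)$. So $c\leqslant h(a,b,c)\leqslant a$, a contradiction.

\emph{The rule is $f_F$.} Let $z=f(x_N)$. By \eqref{upper}, $w:=f_F(x_N)$ exists and $w\geqslant z$. Let $L$ be the sublattice of ${\uparrow}z$ generated by $z$ and the elements $x_i\vee z$. It is finite and distributive, and it contains $w$. Suppose $w>z$, choose an atom $p\leqslant w$ of $L$, and put $U:=\{i:p\nleqslant x_i\vee z\}$.

Let the members of $U$ propose $z$ and all others propose $p$. The new proposal of each agent $i$ lies in $I(z,x_i\vee z)\subseteq I(z,x_i)$. So $z*_Up=z$ by Claim \ref{basic}$(ii)$, and $U\in F$. Then $p\leqslant w\leqslant\bigvee_{i\in U}(x_i\vee z)$. But an atom of a distributive lattice that lies below a finite join lies below one of its terms. This contradicts the definition of $U$, so $w=z$.
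\end{proof}

\begin{claim}\label{proj}
Let $f$ be an idempotent monotonic rule on a metric space with at least two points, and let every $*_S$ be a projection. Then either $f$ is a dictatorship, or some order makes $X$ a median metric semilattice and $f=f_F$ for a self-dual committee $F$.
\end{claim}

\begin{proof}
Let $F$ consist of the coalitions $S$ for which $*_S$ is the first projection. Exactly one of $S$ and $N\setminus S$ belongs to $F$. If $\{i\}\in F$, Claim \ref{basic}$(ii)$ gives $f(x_N)=x_i*_{\{i\}}f(x_N)=x_i$.

Otherwise, divide a minimal member $S$ of $F$ into nonempty parts $P$ and $Q$. None of $P$, $Q$ and $N\setminus S$ is in $F$. So the monotonic rule $m$ with these three blocs as agents returns any outcome that is proposed twice. Fix $t\in X$. The two-agent rule $x\vee y:=m(x,y,t)$ is idempotent and monotonic, hence associative.

It is also commutative. Both $u=x\vee y$ and $v=y\vee x$ lie in $I(x,y)$. The image of the gate map $m(x,y,\cdot)$ is convex and contains $x$ and $y$, so it contains $v$. Hence $u\in I(t,v)$. Symmetrically $v\in I(t,u)$, and $u=v$ by (B2).

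By Claim \ref{semi}, $X$ is a metric semilattice, and \eqref{star} holds. By Claim \ref{uniform}, $F$ is an order filter and $f=f_F$. A self-dual filter without singletons has more than one minimal member, so $f$ is a committee rule. Since $\nu(F)=3$, Claim \ref{helly} gives co-coronation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Throughout, let $z=f(x_N)$ and $z'=f(y_i,x_{-i})$.

$(i)\Leftrightarrow(ii)$. If $z\in I(x_i,z')$, then $z\succcurlyeq z'$ for every locally unimodal preorder with top $x_i$. Conversely, apply strategy-proofness to a member of $D$ with top $x_i$ whose upper contour at $z'$ is $I(x_i,z')$.

\smallskip
$(ii)\Rightarrow(iii)$. By Claim \ref{split}, $f$ acts on every factor of every splitting as an idempotent monotonic rule. A splitting of a factor pulls back to a finer splitting of $X$. We may therefore pass to factors finitely many times, discarding one-point factors. The conclusions of Claims \ref{band}$(iii)$ and \ref{two} are identities between the operations involved, so they persist under further splitting.

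Apply Claim \ref{band}$(iii)$ successively to all the operations $*_S$. We may then assume that each $*_S$ is a projection or a semilattice operation. If all are projections, Claim \ref{proj} shows that $f$ is elementary.

Otherwise fix $T$ such that $\vee:=*_T$ is a semilattice operation. Apply Claim \ref{two} successively to $\vee$ and each semilattice operation $*_S$. Each resulting factor is a metric semilattice on which \eqref{star} holds for some family $F$. Neither $T$ nor $N\setminus T$ belongs to $F$. Since the rule is isotone, $F$ is closed under supersets, so it contains no singleton. Claim \ref{uniform} now shows that the rule is elementary on that factor.

\smallskip
$(iii)\Rightarrow(ii)$. By Claim \ref{split}, it suffices to treat elementary rules. A dictatorship is clearly monotonic, and an oligarchy is monotonic by Claim \ref{semi}.

Let $f=f_F$ be a committee rule. For $S\in F$, let $a_S$ and $a'_S$ be the joins of the proposals of $S$ at the two profiles. By distributivity in ${\uparrow}z'$,
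\[
x_i\vee z'=\bigwedge_{S\in F}(x_i\vee a'_S)\geqslant\bigwedge_{S\in F}a_S=z .
\]
Moreover, $x_i\vee z\leqslant a_S$ if $i\in S$, and $z'\vee z\leqslant a_S$ if $i\notin S$. Hence $(x_i\vee z)\wedge(z'\vee z)=z$. The valuation identity gives
\[
r(x_i\vee z)+r(z'\vee z)=r(z)+r(x_i\vee z').
\]
By Claim \ref{semi}$(i)$, $z\in I(x_i,z')$.
\end{proof}

For finite $X$, Theorem \ref{main} yields an analogue of the monotonic $M_{\mathcal X}$-independence of Savaglio, Vannucci (2022). Take a splitting as in statement $(iii)$, without one-point factors. Let $F_k$ be the filter of the $k$th elementary rule: the coalitions containing the dictator, those containing the oligarchy, or the committee. The \emph{issues} of a dictatorial factor are the fibres of $\pi_k$. The issues of any other factor are the sets $\{x:\pi_kx\leqslant m\}$, where $m\in X_k$ is meet-irreducible, that is, has a unique upper cover $m^+$. The \emph{cut pseudometric} of a set $H$ equals one on the pairs separated by $H$ and zero on the others.

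\begin{claim}\label{issues}
Let $X$ be finite. The issues of the $k$th factor separate points with different images in $X_k$, and each of them satisfies
\[
f(x_N)\in H\iff\{i:x_i\in H\}\in F_k .
\]
Their complements satisfy the same with $F_k^\partial$. If $f$ acts on $X_k$ as a committee rule, then $d_k$ is a positive combination of the cut pseudometrics of its issues, and these issues and their complements are convex.
\end{claim}

\begin{proof}
For dictatorial factors this is obvious. In a finite join-semilattice, each element is determined by the meet-irreducibles above it. The displayed equivalence is immediate for an oligarchy. For a committee rule it holds because a meet-irreducible of a distributive lattice that lies above a meet lies above one of its terms.

Let $X_k$ be upper distributive, and let $y$ cover $x$ in $X_k$. In the distributive lattice ${\uparrow}x$, exactly one meet-irreducible $m$ is not above $y$, and it satisfies $y\wedge m=x$ and $y\vee m=m^+$. So $r(y)-r(x)=c_m:=r(m^+)-r(m)>0$. For arbitrary $x,y$, sum along maximal chains from $x$ and from $y$ to $x\vee y$. This shows that their distance is the sum of $c_m$ over the $m$ that lie above exactly one of them. Convexity follows, because betweenness for $d$ implies betweenness for each summand.
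\end{proof}

\begin{proof}[Proof of Theorem \ref{graphs}]
The listed rules are monotonic, and on two vertices monotonicity is the same as isotonicity. By Claim \ref{split}, it remains to consider an idempotent monotonic rule $f$ on an irreducible graph with at least three vertices. Take a splitting from Theorem \ref{main}, with its filters and issues.

For an edge $uv$ we have $u*_Sv\in I(u,v)=\{u,v\}$. Put $W_{uv}:=\{S:u*_Sv=u\}$, so that $W_{vu}=W_{uv}^\partial$. By Claim \ref{issues}, if $\pi_ku\neq\pi_kv$ then $\{W_{uv},W_{vu}\}=\{F_k,F_k^\partial\}$.

If two edges are $\Theta$-related, the defining inequality holds for some $d_k$, and then $\pi_k$ collapses neither edge. By irreducibility, $\{W_{uv},W_{vu}\}$ is the same for all edges. Every $\pi_k$ separates the ends of some edge. So any two of the filters $F_k$ are equal or dual.

A dictatorial filter is self-dual. The dual of an oligarchic filter contains two singletons, so it is not the filter of an elementary rule. This leaves three cases.

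\emph{All factors have the same dictator.} Then $f$ is a dictatorship.

\emph{All factors have the same oligarchy $K$.} For $i\in K$, the operation $\vee:=*_{\{i\}}$ acts as the join on every factor. So it is a monotonic semilattice operation on $X$, and $f(x_N)=\bigvee_{j\in K}x_j$. By Claim \ref{semi}$(i)$, the pairs with a two-point interval are exactly the covering pairs. Hence the graph is the covering graph. If distinct $a,b$ cover a common element, then $d(a,b)\leq2$ and $a\vee b\in I(a,b)\setminus\{a,b\}$. So $a\vee b$ covers both, which is upper semimodularity.

\emph{All factors carry committee rules.} Put $F=F_1$, and choose $P,Q,R$ and $h$ as in \eqref{blocs}. Both $F$ and $F^\partial$ contain $N\setminus Q$, and neither contains $Q$. By Claim \ref{issues}, $h(u,w,u)=u$ for all $u,w$.

Take an edge $uv$, labeled so that $W_{uv}=F$. For every $w$,
\[
h(u,w,v)\in I(v,h(u,w,u))=\{u,v\}.
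\]
Let $H$ be an issue or the complement of one, with $u\in H$ and $v\notin H$. Its filter is $W_{uv}=F$. Since $P\cup Q\in F$ and $P\notin F$, we have $h(u,w,v)\in H$ exactly when $w\in H$. Hence $H=\{w:h(u,w,v)=u\}$.

So all issues separating a given edge define the same bipartition of $X$. As $d$ is a combination of the cut pseudometrics of the issues, two $\Theta$-related edges are separated by a common issue. By irreducibility, all issues define one and the same bipartition. Since issues separate points, $|X|=2$, a contradiction.
\end{proof}

\section{Appendix B}

This appendix proves the claims of Section 2 and the tops-only property.

\begin{proof}[Proof of Claim \ref{gate}]
Let $g=g_A$. We have
\[
d(x,g(x))+d(g(x),g(y))=d(x,g(y))\leq d(x,y)+d(y,g(y)).
\]
Adding the symmetric inequality gives $d(g(x),g(y))\leq d(x,y)$. If $a,b\in A$ and $z\in I(a,b)$, then
\[
d(a,b)=2d(z,g(z))+d(a,g(z))+d(g(z),b)\geq 2d(z,g(z))+d(a,b),
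\]
so $z\in A$. Finally, for every $c\in A\cap B$, convexity and (B1) give $g_Ag_B(x)\in I(g_B(x),c)\subseteq B\cap I(x,c)$. So $g_Ag_B$ is the gate map of $A\cap B$, and by symmetry so is $g_Bg_A$.
\end{proof}

\begin{proof}[Proof of Claim \ref{basic}]
Let the members of a coalition all propose $x$, and change their proposals arbitrarily, one at a time. The successive outcomes $z_0,\dots,z_l$ satisfy $z_{j-1}\in I(x,z_j)$. So $z_0\in I(x,z_l)$ by (B1). This proves the nontrivial part of $(i)$ and, for the coalition $N$, also $(iii)$.

For $(ii)$, change one proposal at a time. Let $z=f(x_N)$ and $z'=f(y_i,x_{-i})$. Then $z'\in I(y_i,z)\subseteq I(x_i,z)$ and $z\in I(x_i,z')$. So $z=z'$ by (B2).
\end{proof}

\begin{proof}[Proof of Claim \ref{split}]
A sum of triangle inequalities is tight exactly when each of them is. So $z\in I(x,y)$ if and only if $\pi_kz\in I(\pi_kx,\pi_ky)$ for all $k$. It remains to see that a monotonic $f$ acts on $X_k$. Let $\pi_kx_i=\pi_ky_i=a$, and let $z=f(x_N)$ and $z'=f(y_i,x_{-i})$. Then $\pi_kz\in I(a,\pi_kz')$ and $\pi_kz'\in I(a,\pi_kz)$. So $\pi_kz=\pi_kz'$ by (B2).
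\end{proof}

\begin{proof}[Proof of Claim \ref{semi}]
Monotonicity of $\vee$ says that $x\vee c\in I(x,w)$ whenever $c\leqslant w$. In a metric semilattice this follows by substitution in the formula for $d$.

Conversely, it implies that $x\vee y\in I(x,y)$ and that $d$ is additive along chains. Fix $o\in X$ and put $r(x):=d(o,t)-d(x,t)$ for any $t\geqslant o\vee x$. By additivity this does not depend on $t$, and $d(x,y)=r(y)-r(x)$ for $x\leqslant y$. The formula for $d$ follows.

$(i)$ The stated equation is the definition of $z\in I(x,y)$, written in terms of $r$. The triangle inequality from $x\vee z$ through $z$ to $y\vee z$ reads
\[
r(x\vee z)+r(y\vee z)\geq r(z)+r(x\vee y\vee z).
\]
As $r$ is strictly increasing, the equation forces $z\leqslant x\vee y$. If $x\leqslant y$, it then reduces to $r(x\vee z)=r(z)$, that is, $x\leqslant z$.

$(ii)$ Let $x\leqslant y$, $u=g_A(x)$, $v=g_A(y)$ and $w=u\vee v$. Since $u\in I(x,v)$, we have $u\leqslant x\vee v\leqslant y\vee v$. So $w\in I(v,y\vee v)\subseteq I(v,y)$. On the other hand, $w\in I(u,v)\subseteq A$, so $v\in I(y,w)$. By (B2), $w=v$, that is, $u\leqslant v$.
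\end{proof}

\begin{proof}[Proof of Claim \ref{helly}]
A finite nonempty meet exists as soon as its terms have a common lower bound. If an agent belongs to all members of $F$, her proposal is such a bound. So let $\nu<\infty$.

Assume the stated condition. Then any $l\geq\nu$ elements, each $\nu-1$ of which have a common lower bound, have one. This follows by induction on $l$, on applying the condition to $a_1,\dots,a_{\nu-1}$ and $a_\nu\wedge\dots\wedge a_l$. Any $\nu-1$ members of $F$ share an agent, so $f_F$ is defined at every profile.

Conversely, let $a_1,\dots,a_\nu$ be given, and let $b_j$ be a lower bound of all of them except possibly $a_j$. Choose $S_1,\dots,S_\nu\in F$ with empty intersection. Let each agent $i$ propose some $b_j$ with $i\notin S_j$. Then $\bigvee_{i\in S_l}x_i\leqslant a_l$ for each $l$. So $f_F(x_N)$ is a common lower bound.
\end{proof}

For finite $X$, let $\mathcal S(X)$ be the set of locally unimodal linear orders. By (B1) and (B2), the relation $z\in I(x,y)$ between $z$ and $y$ is a partial order for each $x$. The members of $\mathcal S(X)$ with top $x$ are its linear extensions, listed from best to worst. Any down-set of that partial order can be ranked first, so $\mathcal S(X)$ is rich. The following is the usual option-set argument (see Barber\`a, Mass\'o, Neme (1997) and Nehring, Puppe (2007)), adapted to metric spaces.

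\begin{claim}\label{tops}
If $X$ is finite, every onto strategy-proof social choice function $\phi:\mathcal S(X)^N\to X$ depends on tops only.
\end{claim}

\begin{proof}
If the outcome is $a$, it stays $a$ when an agent switches to a preference with top $a$. So $\phi$ is unanimous, which settles $n=1$.

Let $n=2$. Then $\phi(P_1,P_2)$ is the $P_1$-best element of $O(P_2):=\{\phi(P,P_2):P\in\mathcal S(X)\}$. Let $P_2$ and $P_2'$ have top $y$, and let $a\in O(P_2)$. Take $P_1$ with top $a$ that ranks $I(a,y)$ first. Then $\phi(P_1,P_2)=a$, and $c:=\phi(P_1,P_2')$ lies in $I(a,y)$ because $y\in O(P'_2)$. If $c\neq a$, agent $2$ with preference $P_2$ gains by reporting $P_2'$. So $a\in O(P_2')$. Thus $\phi$ depends on $P_2$ only through its top, and likewise for $P_1$.

Let $n\geq3$. The two-agent function $\phi(P_1,P,\dots,P)$ is strategy-proof, as one sees by changing one report at a time, and it is unanimous. So it is given by a monotonic aggregation rule. For fixed $P_1$, its range $A$ is therefore gated. By the first sentence of the proof, $A$ is also the range of $\phi(P_1,\cdot)$.

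Being strategy-proof, $\phi(P_1,\cdot)$ depends only on the restrictions of preferences to $A$. A member of $\mathcal S(X)$ with top $x$ restricts to a member of $\mathcal S(A)$ with top $g_A(x)$. Every member of $\mathcal S(A)$ arises in this way, since the convex set $A$ can be ranked first. By induction, $\phi$ depends on $P_2,\dots,P_n$ only through their tops. Exchanging agents $1$ and $2$ completes the proof.
\end{proof}

\section{Appendix C}

\textbf{Related literature}\smallskip

Strategy-proof rules for single peaked preferences were characterized on the line by Moulin (1980), on grids by Barber\`a, Gul, Stacchetti (1993) and on subsets of grids by Barber\`a, Mass\'o, Neme (1997). Danilov (1994) treats trees, and the use of betweenness-monotonicity goes back to that work. Savaglio, Vannucci (2019, 2022) treat bounded distributive lattices and finite median semilattices, the latter by building on the latticial consensus theory of Monjardet (1990). Recently, Yu (2026) treats the space of real intervals. In each of these settings, the order or the coordinates are given in advance. The equivalence of $(i)$ and $(ii)$ in Theorem \ref{main} is the argument of that literature, and is not new.

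Nehring, Puppe (2007) is the closest general result. For finite property spaces, they show that onto strategy-proof rules vote by issues, and they describe feasibility by their Intersection Property. A property space with the Hamming distance comes with a splitting into two-point factors, so in that case voting by issues is Claim \ref{split}. Theorem \ref{main} supplies a splitting when none is given, and determines the non-binary factors that can occur. Claim \ref{helly} is a form of the Intersection Property and of the argument of Nakamura (1979). Nehring, Puppe (2010) characterize the property spaces that admit anonymous rules, with the same distinction between odd and arbitrary populations, and tie majority voting to median spaces. Propositions \ref{anon} and \ref{biid} are counterparts of those results for all metric spaces. The minimal inconsistent families used in Proposition \ref{homog} are their critical families.

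The idea of extracting a semilattice from a strategy-proof rule is due to Chatterji, Mass\'o (2018), who do so for anonymous, unanimous and tops-only rules. Proposition \ref{anon}$(a)$ is essentially their construction, supplemented by the rank formula. Bonifacio, Mass\'o (2020) determine the anonymous rules of that kind on the resulting semilattice single-peaked domains. Chatterji, Zeng (2022) classify unidimensional domains, and their two-agent hybrid rules combine a dictatorial part with voting parts. Theorem \ref{main} needs neither anonymity nor unidimensionality, but it is confined to domains induced by a metric betweenness. Schummer, Vohra (2002) study networks with preferences determined by distance, a domain that is generally not rich.

Several tools come from outside social choice. The facts on gated sets are those of Dress, Scharlau (1987), and rank metrics are surveyed by Monjardet (1981). The semigroups of Claim \ref{band}$(i)$ are the normal bands of Yamada, Kimura (1958), whose algebraic structure is classical. What is added here is that strategy-proofness produces them and that they split the metric. The three kinds of elementary rules parallel the classes of isotone Boolean functions in Post (1941). In Proposition \ref{homog}, Step 2 follows the characterization of isometric subgraphs of hypercubes by Djokovi\'c (1973), and the merging of binary operations in Step 3 is a standard device of universal algebra (see e.g. Bulatov (2020)).

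\end{document}
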